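\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Sb}{\mathbb S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Trading volume of robust hedges]{The Trading Volume of Robust Hedges\\ in the Skorokhod Space}
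\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharp bounds on the trading volume of robust hedges are proved for martingale optimal transport in continuous time. A bounded option that is $L$-Lipschitz in the uniform norm can be super-replicated on every c\`adl\`ag path, at a cost within $\eps$ of the transport value, with a volume of $L\log(1/\eps)+O(1)$ between maturities. This bound is optimal and depends neither on the dimension nor on the marginals. In an extremal model, every optimal hedge coincides with one of finite variation, whose volume has an exponential tail. For differentiable options its trades are given by the dual optional projection of the derivative. Duality with strategies of finite variation holds for all bounded Borel options that are uniformly continuous in the uniform norm, and fails for a bounded continuous one.
\end{abstract}

\maketitle

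\section{Introduction}

A robust hedge dominates an exotic option on every price path, and its least cost is the value of a martingale optimal transport problem. Dolinsky and Soner established this duality for continuous paths in \cite{DS14} and for several assets with jumps in \cite{DS15}. They use strategies of finite variation, so that gains can be defined path by path. Their hedges come from ever finer discretizations, and the proofs give no bound on how much is traded. Yet explicit solutions such as Hobson's lookback hedge \cite{H} trade very little, whereas a delta hedge in a diffusion model typically has infinite variation. In this paper we show that the behaviour of Hobson's hedge is a general law for Lipschitz options, and that the lookback is the worst case.

The market has $d$ stocks with c\`adl\`ag price $\Sb$. Vanilla options with maturities $T_1<\dots<T_N=T$ are priced by measures $\mu_1,\dots,\mu_N$. A static position $(g_i)$ and a dynamic position $\gamma$ super-replicate an option $G$ if
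\begin{equation}\label{e.intro}
\sum_{i=1}^N g_i(\Sb_{T_i})+\int_0^T\gamma_t\,d\Sb_t\ \ge\ G(\Sb)\qquad\text{on every path}.
\end{equation}
The \emph{turnover} $\vartheta(\gamma)$ is the total variation of $\gamma$, not counting the rebalancing at $T_1,\dots,T_{N-1}$. Let $V_R(G)$ be the least cost of \eqref{e.intro} when $\vartheta(\gamma)\le R$ on every path. Let $v(G)$ be the supremum of $\E_\Q[G]$ over the martingale measures with the given marginals.

Our first result, Theorem \ref{t.main}, determines the largest possible gap between these values for each concave modulus of continuity. If $G$ is bounded and $L$-Lipschitz in the uniform norm, it gives
\begin{equation}\label{e.exp}
0\ \le\ V_R(G)-v(G)\ \le\ (\sup G-\inf G)\,e^{-R/L}.
\end{equation}
Equality holds for a capped lookback option. The hedges trade a bounded number of times, the marginals need only first moments, and no regularity of $G$ under time changes is assumed.

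Our second result, Theorem \ref{t.reg}, is a regularity theorem for dual optimizers. Take any optimal hedge of an $L$-Lipschitz option, with a general It\^o integral allowed in \eqref{e.intro}. In each model $\Q$ that attains $v(G)$, its gains are those of a strategy $\gamma$ of finite variation, and
\[
\E_\Q\big[(\vartheta(\gamma)-x)^+\big]\le L\,e^{-x/L},\qquad x\ge0 .
\]
Hobson's hedge gives equality. If $G$ is differentiable, then between maturities $-d\gamma$ is the dual optional projection of its derivative. This is a robust counterpart of Clark's formula \cite{C}.

Finally, Theorem \ref{t.gap} gives a bounded option, continuous in the Skorokhod topology, for which the duality of \cite{DS15} fails. So uniform continuity cannot be weakened to continuity.

Both positive results rest on one observation. Under an arbitrary law $\Pb$ on paths, $M_t=\E_\Pb[\Sb_T|\cF_t]$ is itself a possible price process. Hence $\E_\Pb[G]$ can exceed the transport value only to the extent that $\Sb$ strays from $M$. An investor with turnover $R$ earns $R\sup_\tau\E_\Pb|M_\tau-\Sb_\tau|$ from this deviation. The optimal stopping value controls $\sup_t|M_t-\Sb_t|$ in weak $L^1$, and the passage from weak $L^1$ to $L^1$ produces the logarithm. To obtain \eqref{e.exp} we apply this on finite sets of paths and then construct a measurable hedge on the whole space. To obtain regularity we apply it to small changes of measure of an extremal model.

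The duality of \cite{DS14,DS15} was extended by Hou and Ob\l\'oj \cite{HO} for continuous paths, and by Guo, Tan and Touzi \cite{GTT} for c\`adl\`ag paths and options that are regular under time changes. Less regular options are treated in \cite{BKPT,CKPS}, where gains are limits of gains of simple strategies. Optimal hedges are obtained as It\^o integrals by Nutz \cite{N} and by Bouchard and Tan \cite{BT}, and in a relaxed form for Skorokhod embedding in \cite{BNS}. Duality under fixed proportional transaction costs is proved in \cite{DS14b,DS17}, and the use of $M$ as a shadow price comes from that literature. To our knowledge, no bound on the turnover and no general finite variation theorem for optimal hedges was known. For the single lookback payoff, a related logarithm appears in the one-way trading problem of \cite{EFKT}.

Section \ref{s.main} states the results. Theorem \ref{t.main} is proved in Section \ref{s.proof} and Theorem \ref{t.reg} in Section \ref{s.reg}. Section \ref{s.sharp} contains the lower bounds. The last section treats unbounded options and continuous paths.

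\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item $\R_+=[0,\infty)$, $\one=(1,\dots,1)\in\R^d$, and $\chi_A$ is the indicator of $A$.
\item $|\cdot|$ is the Euclidean norm and $\|\omega\|=\sup_{t\le T}|\omega_t|$.
\item $\Var(u;I)$ is the total variation of $u$ on $I$, and $\Var(u)=\Var(u;[0,T])$.
\item A step function is constant on each piece of a finite partition of $[0,T]$ into intervals and points.
\end{itemize}

\section{Preliminaries and main results}\label{s.main}

Let $\D$ be the set of c\`adl\`ag paths $\omega:[0,T]\to\R^d_+$ that start at $\one$ and are continuous at $T$. This is the space of \cite{DS15}, except that prices may vanish. The canonical process $\Sb$ generates the Borel $\sigma$-algebra of the Skorokhod topology. Under a probability measure on $\D$, $(\cF_t)$ denotes the usual augmentation of the canonical filtration.

\subsection{Tradable options and martingale measures}

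Fix $0=T_0<T_1<\dots<T_N=T$ and probability measures $\mu_1,\dots,\mu_N$ on $\R_+^d$ that have mean $\one$ and increase in convex order. A \emph{static position} is a vector $g=(g_1,\dots,g_N)$ of real valued Borel functions with $g_i\in L^1(\mu_i)$. Its payoff and cost are
\[
g(\Sb):=\sum_i g_i(\Sb_{T_i}),\qquad \cL(g):=\sum_i\int g_i\,d\mu_i .
\]
A \emph{martingale measure} is a probability measure on $\D$ under which $\Sb$ is a martingale. Let $\M_\mu$ be the set of those under which $\Sb_{T_i}$ has law $\mu_i$ for every $i$. It is nonempty by Strassen's theorem. Set
\[
v(G):=\sup_{\Q\in\M_\mu}\E_\Q[G].
\]

\subsection{Admissible portfolios}

Let $u:[0,T]\to\R^d$ have finite variation. For a c\`adl\`ag step path $\omega$, put $\int_0^tu\,d\omega:=\sum_{0<s\le t}u_s\cdot(\omega_s-\omega_{s-})$. Summation by parts gives
\begin{equation}\label{e.bound}
\Big|\int_0^tu\,d\omega\Big|\le2\big(|u_0|+\Var(u)\big)\|\omega\| .
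\end{equation}
So the integral extends to all c\`adl\`ag paths by uniform approximation. It is continuous under pointwise convergence of $u$, as long as $\Var(u)$ stays bounded. If $u$ is a step function, then
\[
\int_0^Tu\,d\omega=u_0\cdot(\omega_T-\one)+\sum_t(u_t-u_{t-})\cdot(\omega_T-\omega_{t-})+\sum_t(u_{t+}-u_t)\cdot(\omega_T-\omega_t).
\]
We call $u_t-u_{t-}$ the trade at $t-$, and $u_{t+}-u_t$ the trade at $t$. For left continuous $u$ this is the integral of \cite{DS15}. For predictable integrands it agrees with the stochastic integral; see \cite{CzS}. The \emph{turnover} of $u$ is
\[
\vartheta(u):=\Var(u;[0,T_1])+\sum_{i=2}^N\Var(u;(T_{i-1},T_i]).
\]
For $N=1$ it is the total variation.

\begin{dfn}
A \emph{strategy} is a map $\gamma:[0,T]\times\D\to\R^d$ that has paths of finite variation, is predictable under every probability measure, and satisfies
\begin{equation}\label{e.na}
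\omega=\omega'\text{ on }[0,t)\quad\Longrightarrow\quad\gamma(\omega)=\gamma(\omega')\text{ on }[0,t].
\end{equation}
A portfolio $(g,\gamma)$ is \emph{admissible} if $\int\gamma\,d\Sb$ is a supermartingale under each $\Q\in\M_\mu$. For $R\in[0,\infty]$ and a fee $\lambda\ge0$ per unit of turnover, $V_{R,\lambda}(G)$ is the infimum of $\cL(g)$ over the admissible portfolios with
\begin{equation}\label{e.super}
\vartheta(\gamma)\le R,\qquad g(\Sb)+\int_0^T\gamma\,d\Sb-\lambda\vartheta(\gamma)\ge G\qquad\text{on }\D .
\end{equation}
The frictionless super-replication cost is $V(G):=V_{\infty,0}(G)$.
\end{dfn}

A portfolio is \emph{finite} if the $g_i$ are Lipschitz, $\gamma$ takes finitely many values, and its number of trades is bounded. By optional sampling, finite portfolios are admissible.

In \cite{DS15}, trades at $t-$ are allowed only at the maturities. We allow them at all times, because our options may depend on the jump at any given date.

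\subsection{Duality with bounded turnover}

\begin{asm}\label{a.G}
$G:\D\to\R$ is Borel, and $|G(\omega)-G(\omega')|\le m(\|\omega-\omega'\|)$ for a bounded, continuous, nondecreasing function $m$ with $m(0)=0$.
\end{asm}

This holds for every bounded option that is uniformly continuous in the Skorokhod metric. It also allows arbitrary Borel dependence on time.

\begin{thm}\label{t.main}
Let $G$ satisfy Assumption \ref{a.G}. For $0\le\lambda<\delta$ set
\begin{equation}\label{e.R}
R:=\int_\delta^\infty\frac{dm(x)}{x-\lambda}.
\end{equation}
Then
\begin{equation}\label{e.main}
v(G)\le V_{R,\lambda}(G)\le v(G)+m(\delta),
\end{equation}
and finite portfolios suffice for the upper bound. In particular, $V(G)=v(G)$.
\end{thm}

\begin{proof}
The first inequality follows by taking expectations in \eqref{e.super}. For the second we may assume $0\le G\le C:=\sup m$. If $R=0$, then $m(\delta)=C$ and cash suffices. So let $R>0$. In Section \ref{s.proof} we show, with finite portfolios, that
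\begin{equation}\label{e.local}
V_{R,\lambda}\big(G\chi_{\{\|\Sb\|\le K\}}\big)\le v(G)+m(\delta)\qquad\text{for every }K>0 .
\end{equation}
Given $\eps>0$, choose $\delta'>\delta$ with $m(\delta)<m(\delta')\le m(\delta)+\eps$. The number $R'$ that \eqref{e.R} assigns to $\delta'$ is smaller than $R$. Take $\eta>0$ with $\eta\sqrt d\le R-R'$, and set $K=C/\eta$ and $\tau=\inf\{t:|\Sb_t|>K\}$.

Consider the portfolio with static payoff $\eta\one\cdot\Sb_T+\lambda\eta\sqrt d$ that makes the single trade $-\eta\one$ at $\tau$. Net of fees it pays at least $\eta\one\cdot\Sb_{\tau\wedge T}\ge C\chi_{\{\|\Sb\|>K\}}$. Adding it to the portfolios that \eqref{e.local} provides for $\delta'$ and $R'$, we get
\[
V_{R,\lambda}(G)\le v(G)+m(\delta)+\eps+\eta(d+\lambda\sqrt d).
\]
Let $\eta$ and then $\eps$ tend to zero. The last assertion follows by taking $\lambda=0$ and $\delta\downarrow0$.
\end{proof}

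\begin{cor}\label{c.lip}
Let $G$ be Borel and $L$-Lipschitz in the uniform norm, and suppose $\sup G-\inf G\le C$. Then for all $R,\lambda\ge0$,
\[
0\le V_{R,\lambda}(G)-v(G)\le L\lambda+Ce^{-R/L}.
\]
Moreover, for $0<\eps<C$ there is a finite super-replicating portfolio of cost at most $v(G)+3\eps$ such that $\vartheta(\gamma)\le L\log(C/\eps)$ on every path, and $\E_\Q[\vartheta(\gamma)]\le4L$ for every $\Q\in\M_\mu$ with $\E_\Q[G]\ge v(G)-\eps$.
\end{cor}

\begin{proof}
The bound is trivial if $L\lambda\ge C$. Otherwise take $m(x)=Lx\wedge C$ and $\delta\in(\lambda,C/L]$. Then \eqref{e.R} reads $m(\delta)=L\lambda+(C-L\lambda)e^{-R/L}$. For the second statement take $\lambda=\eps/L$ and $R=L\log(C/\eps)$. Taking expectations in \eqref{e.super} gives $\lambda\E_\Q[\vartheta(\gamma)]\le4\eps$.
\end{proof}

For an $\alpha$-H\"older option with $\alpha<1$, the theorem gives the rate $R^{-\alpha/(1-\alpha)}$ when $\lambda=0$.

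\subsection{Optimal hedges}

Call $\Q\in\M_\mu$ an \emph{extremal model} if $\E_\Q[G]=v(G)$.

\begin{dfn}
A static position $g$ is \emph{optimal} if $\cL(g)=v(G)$, and $\E_{\Q'}[G-g(\Sb)]\le0$ for every martingale measure $\Q'$ whose marginal at each $T_i$ is at most $2\mu_i$.
\end{dfn}

This is a weak requirement. The static part of any super-replicating portfolio of cost $v(G)$ meets it, whatever integral is used, provided the gains are supermartingales under these measures $\Q'$.

\begin{thm}\label{t.reg}
Let $G$ be Borel and $L$-Lipschitz in the uniform norm, possibly unbounded. Suppose $\int|x|^p\,d\mu_N<\infty$ for some $p>1$.

\emph{(i)} If $N=1$, an optimal static position exists.

\emph{(ii)} Let $g$ be an optimal static position and $\Q$ an extremal model. Under $\Q$ there is a predictable process $\gamma$ of finite variation such that $\int\gamma\,d\Sb$ is a martingale,
\begin{equation}\label{e.rep}
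G=g(\Sb)+\int_0^T\gamma\,d\Sb\qquad\Q\text{-a.s.},
\end{equation}
and
\begin{equation}\label{e.tail}
\E_\Q\big[(\vartheta(\gamma)-x)^+\big]\le Le^{-x/L},\qquad x\ge0 .
\end{equation}
If $\int H\,d\Sb$ is any stochastic integral that is a $\Q$-supermartingale and satisfies $g(\Sb)+\int_0^TH\,d\Sb\ge G$, then $\int H\,d\Sb=\int\gamma\,d\Sb$.

\emph{(iii)} In the setting of \emph{(ii)}, suppose that for $\Q$-almost every $\omega$,
\[
G(\omega')=G(\omega)+\int_{[0,T]}(\omega'_t-\omega_t)\cdot DG(\omega;dt)+o(\|\omega'-\omega\|),
\]
where $DG$ is a kernel of vector measures with total variation at most $L$. Let $B$ be the dual optional projection of $t\mapsto DG([0,t])$. Then \eqref{e.rep} holds with a predictable $\gamma$ such that $\gamma_t+B_{t-}$ is constant in time on each $(T_{i-1},T_i]$.
\end{thm}

For example, the hedge of a smooth Asian option $\varphi(\int_0^T\Sb_s\,ds)$ trades at the rate $-\E_\Q[\nabla\varphi(\int_0^T\Sb_s\,ds)|\cF_t]$ between maturities.

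Extremal models need not exist, and for $N\ge2$ we do not assert the existence of $g$. The second statement of Corollary \ref{c.lip} needs neither.

\subsection{Sharpness}

\begin{thm}\label{t.sharp}
Let $d=N=1$, let $\mu_1$ be supported in $[0,b]$, and let $m$ be concave. Then $G=m((\|\Sb\|-b)^+)$ satisfies Assumption \ref{a.G}, and with $R$ as in \eqref{e.R},
\[
V_{R,\lambda}(G)\ge v(G)+\mu_1(\{b\})\,m(\delta).
\]
Thus the upper bound in \eqref{e.main} is an equality when $\mu_1$ is the unit mass at $b=1$. If in addition $m(x)=x\wedge1$, no portfolio attains $V(G)$.
\end{thm}

\begin{thm}\label{t.gap}
Let $d=N=1$, and let $\mu_1$ give mass $1/2$ to each of $1/2$ and $3/2$. For every $\eps>0$ there is $G:\D\to[0,1]$, continuous in the Skorokhod topology, with $v(G)\le\eps$ and $V(G)\ge1-\eps$.
\end{thm}

\begin{rem}
The bound \eqref{e.tail} is also attained. Let $d=N=1$, $G=\|\Sb\|$, and let $\mu_1$ have no atoms. When the running maximum reaches the barycentre of the upper tail of $\mu_1$ of mass $u$, Hobson's hedge \cite{H} has sold $\log(1/u)$ shares. In the Az\'ema--Yor model the final value of $u$ is uniformly distributed. So the turnover is a standard exponential variable.
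\end{rem}

\begin{rem}
The trades at the maturities must be left out of $\vartheta$. Let $\mu_1=\mu_2$ be uniform on $[1/2,3/2]$ and $G=|\Sb_{T_2}-\Sb_{T_1}|\wedge1$, so that $v(G)=0$. Let the price jump to a uniform point before $T_1$. After $T_1$ let it jump by $\pm x$ with equal probabilities, where $x\le1/2$, and suppress this jump if it leaves the interval. The marginals are correct and $\E[G]=x(1-x)$. A strategy with $\Var(\gamma)\le R$ has expected gain at most $Rx^2$. Optimizing over $x$, we see that super-replication with such strategies costs at least $1/(4R+4)$.
\end{rem}

\section{Proof of \eqref{e.local}}\label{s.proof}

Throughout this section $0\le G\le C$. We fix $K,\eps>0$ and write
\[
G_K:=G\chi_{\{\|\Sb\|\le K\}},\qquad c:=v(G)+m(\delta)+\eps .
\]

\subsection{Correction of the marginals}

The first lemma turns martingales with almost correct marginals into martingales with correct ones. For one marginal this is the construction behind Theorem 4.1 of \cite{DS15}, where the case of several marginals was left open. The reverse approximation is impossible for $d\ge2$ by \cite{BJ}. We use iterated conditional laws, as in \cite{HK,BBP}.

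\begin{lem}\label{l.marg}
For each $n$, let $(M^n_k)_{k\le k_N}$ be an $\R^d_+$ valued martingale on a finite probability space, for a filtration $(\cH^n_k)$ with $\cH^n_0$ trivial. Here $0=k_0<k_1<\dots<k_N$ may depend on $n$. Suppose that $M_0^n\to\one$ and that the law of $M^n_{k_i}$ converges weakly to $\mu_i$ for $1\le i\le N$. Enlarge the filtration by independent uniform variables $U_i$, revealed at the times $k_i$, $1\le i\le N$.

Then, along a subsequence, there are $\R^d_+$ valued martingales $\tilde M^n$ in the enlarged filtrations such that $\tilde M^n_0=\one$, $\tilde M^n_{k_i}$ has law $\mu_i$, and $\E|\tilde M^n_{k_N}-M^n_{k_N}|\to0$.
\end{lem}

\begin{proof}
\emph{Step 1.} Let $E_N=\R^d_+$, with the metric $\mathsf d_N=|x-x'|\wedge1$. For $1\le i<N$, let $E_i=\R^d_+\times\mathcal P(E_{i+1})$, with $\mathsf d_i=|x-x'|\wedge1+W(\pi,\pi')$. Here $\mathcal P(E_{i+1})$ is the set of probability measures and $W$ is the Wasserstein distance of the bounded metric $\mathsf d_{i+1}$. These spaces are Polish, and $W$ metrizes weak convergence. Define backwards
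\[
Z^n_N=M^n_{k_N},\qquad \pi^n_i=\operatorname{Law}(Z^n_{i+1}\,|\,\cH^n_{k_i}),\qquad Z^n_i=(M^n_{k_i},\pi^n_i).
\]
Random measures whose mean measures are tight have tight laws. By backward induction, the laws of the $Z^n_i$ are tight. Hence the deterministic measures $\pi^n_0$ converge along a subsequence to some $\pi_0$.

\emph{Step 2.} On the $n$-th enlarged space we construct $Z_i=(X_i,\pi_i)$ for $1\le i<N$, and $Z_N=X_N$. Suppose $\pi_i$ is known at time $k_i$. Choose an optimal coupling of $\pi^n_i$ and $\pi_i$ measurably \cite[Corollary 5.22]{V}. Use $U_{i+1}$ to sample $Z_{i+1}$ from its conditional law given that the first coordinate equals $Z^n_{i+1}$. Given the information at time $k_i$, the pair $(Z^n_{i+1},Z_{i+1})$ then has this coupling as its law. Therefore
\[
\E\,\mathsf d_{i+1}(Z^n_{i+1},Z_{i+1})=\E\,W(\pi^n_i,\pi_i)\le\dots\le W(\pi^n_0,\pi_0)\to0 .
\]
Since $Z_{i+1}$ has conditional law $\pi_i$, the law of $(Z_1,\dots,Z_N)$ does not depend on $n$. It follows that $X_i$ has law $\mu_i$.

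\emph{Step 3.} Coordinatewise, $(X_i-M^n_{k_i})^+\le X_i$, so this variable tends to zero in $L^1$. The means converge as well, and so $\E|X_i-M^n_{k_i}|\to0$. The barycentre of $\pi^n_i$ is $M^n_{k_i}$. Hence the barycentre $\bar\pi_i$ of $\pi_i$ satisfies
\[
\E|\bar\pi_i-X_i|\le\E|X_{i+1}-M^n_{k_{i+1}}|+\E|X_i-M^n_{k_i}|\to0 .
\]
The left side does not depend on $n$, so it vanishes and $(X_i)$ is a martingale. Let $\tilde M^n$ be the martingale with terminal value $X_N$.
\end{proof}

\subsection{Hedging on finitely many paths}

Let $F\subset\D$ be finite. An \emph{$n$-grid} for $F$ is a partition $0=t_0<\dots<t_J=T$ that contains the maturities, and such that each path in $F$ oscillates by at most $1/n$ on each $[t_j,t_{j+1})$. For $j<J$ put
\[
s_{2j}=\Sb_{t_j},\qquad s_{2j+1}=\Sb_{t_{j+1}-}.
\]
Let $\cH_{2j}$ and $\cH_{2j+1}$ be the $\sigma$-algebras on $F$ generated by the path on $[0,t_j]$ and on $[0,t_{j+1})$, respectively. Set $k_i=2j$ if $i<N$ and $T_i=t_j$, and set $k_N=2J-1$. Thus $s_{k_i}=\Sb_{T_i}$.

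Let $\cG_n$ be the set of static positions whose components are $n$-Lipschitz and bounded by $n$. It is compact for locally uniform convergence, and $\cL$ is continuous on it.

\begin{lem}\label{l.finite}
There is $n$ with the following property. For every finite $F$ and every $n$-grid, there are $g\in\cG_n$, $\cH_{k_i}$-measurable vectors $h_i$ with $|h_i|\le n$, and adapted vectors $a_k$, such that $\sum_k|a_k|\le R$, $a_k=0$ when $|s_k|>K+1$, and on $F$
\begin{equation}\label{e.finite}
c+g(\Sb)-\cL(g)+\sum_{i=0}^{N-1}h_i\cdot(\Sb_T-\Sb_{T_i})+\sum_k\big[a_k\cdot(\Sb_T-s_k)-\lambda|a_k|\big]\ge G_K .
\end{equation}
\end{lem}

\begin{proof}
Suppose that for each $n$ the property fails for some $F$ and some grid. We suppress the dependence on $n$.

\emph{Step 1.} The triples $(g,h,a)$ form a compact convex set, on which the left side of \eqref{e.finite} is continuous and concave. By the minimax theorem, there is a probability measure $\Pb$ on $F$ under which the left side has expectation less than $\E[G_K]$ for every triple. Set
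\[
M_k=\E[\Sb_T|\cH_k],\qquad D_k=|M_k-s_k|\,\chi_{\{|s_k|\le K+1\}},\qquad \rho=\max_\tau\E(D_\tau-\lambda)^+,
\]
where $\tau$ runs over the stopping times.

Take an optimal $\tau$. On $\{D_\tau>\lambda\}$ let $a_\tau$ have length $R$ and the direction of $M_\tau-s_\tau$, and let all other $a_k$ vanish. Choosing $g$ and $h$ optimally too, we obtain
\begin{equation}\label{e.minimax}
c+n\sum_{i=1}^N\beta_i+n\sum_{i=0}^{N-1}\E|M_{k_i}-s_{k_i}|+R\rho\ \le\ \E[G_K].
\end{equation}
Here $\beta_i$ is the bounded Lipschitz distance between $\mu_i$ and the law of $\Sb_{T_i}$.

\emph{Step 2.} All terms in \eqref{e.minimax} are nonnegative, and $G_K\le C$. So Lemma \ref{l.marg} applies to $M$ and provides $\tilde M$ along a subsequence. Let $\hat M$ be the path in $\D$ that equals $\tilde M_{2j}$ on the first half of $[t_j,t_{j+1})$ and $\tilde M_{2j+1}$ on the second half. Its law belongs to $\M_\mu$. With $D^*=\max_kD_k$, we have on $\{\|\Sb\|\le K\}$
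\[
\|\Sb-\hat M\|\le D^*+\frac1n+\max_k|\tilde M_k-M_k| .
\]
The last term tends to zero in probability by Doob's inequality. Since $G\ge0$, and $m$ is bounded and uniformly continuous,
\begin{equation}\label{e.compare}
\E[G_K]\le v(G)+\E[m(D^*)]+o(1).
\end{equation}

\emph{Step 3.} Stopping when $D$ first exceeds $x>\lambda$ shows that
\begin{equation}\label{e.weak}
\Pb(D^*>x)\le\frac{\rho}{x-\lambda}.
\end{equation}
By \eqref{e.R},
\[
\E[m(D^*)]=\int_0^\infty\Pb(D^*>x)\,dm(x)\le m(\delta)+R\rho .
\]
Together with \eqref{e.minimax} and \eqref{e.compare} this gives $\eps\le o(1)$, a contradiction.
\end{proof}

\subsection{Lifting}

Compactness extends hedges from finite sets to all of $\D$, but it does not give measurability. We recover measurability by trading only when it is unavoidable.

Let $A\subset\R^d$ be a finite set containing $0$. Let $\cU$ be the set of all $u:[0,T]\to A$ with $u_0=0$ and $\vartheta(u)\le R$. These are step functions with a bounded number of discontinuities. In the topology of pointwise convergence, $\cU$ is compact and $u\mapsto\int_0^Tu\,d\omega-\lambda\vartheta(u)$ is upper semicontinuous.

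Fix a Borel function $Y:\D\to\R$. A \emph{rule} for $Y$ on a set $F\subset\D$ is a map $\gamma:F\to\cU$ that satisfies \eqref{e.na} on $F$ and
\[
\int_0^T\gamma(\omega)\,d\omega-\lambda\vartheta(\gamma(\omega))\ge Y(\omega),\qquad\omega\in F .
\]

\begin{lem}\label{l.lift}
If every finite subset of $\D$ has a rule, then there is a rule on $\D$ that is a strategy.
\end{lem}

\begin{proof}
\emph{Step 1: viability.} By Tychonoff's theorem, the rules on any set $F$ form a compact subset of $\cU^F$. Moreover, a rule on $F$ with prescribed values on a time interval exists as soon as one exists on each finite subset of $F$.

Let $\D_t(\omega)$ be the set of paths that equal $\omega$ on $[0,t)$. For an $A$ valued step function $u$, call $(\omega,u)$ \emph{viable at $t$} if there is a rule on $\D_t(\omega)$ all of whose values equal $u$ on $[0,t]$. By hypothesis, $(\omega,0)$ is viable at $0$. We need two properties.

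(a) If $(\omega,u)$ is viable at $t<T$, then for some $a\in A$ the function that equals $u$ on $[0,t]$ and $a$ afterwards is viable on a right neighbourhood of $t$. Indeed, if $\gamma$ is the rule, take $a=\gamma_{t+}(\omega)$ and restrict $\gamma$ to $\D_s(\omega)$ for $s$ slightly larger than $t$.

(b) If $t>0$ and $(\omega,u)$ is viable at every $s<t$, then it is viable at $t$ once $u_t$ is replaced by a suitable $a\in A$. Indeed, compactness gives a rule on $\D_t(\omega)$ that equals $u$ on $[0,t)$. By \eqref{e.na} it takes a single value at time $t$.

\emph{Step 2: the non-viable triples $(t,\omega,u)$ form an analytic set.} Here a step function is coded by its finite list of times and values. Let $\cU_0$ be the countable set of left continuous $A$ valued step functions that jump only at rational times and maturities.

We claim that a finite set has a rule for $Y$ equal to $u$ on $[0,t]$ if and only if, for each rational $\eta>0$, it has such a rule for $Y-\eta$ whose values agree on $(t,T]$ with elements of $\cU_0$. Sufficiency follows from compactness.

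For necessity, move each trade at $s-$ with $s>t$ to a slightly earlier rational time. Move each trade at $s\ge t$ to a slightly later rational time, unless $s$ is one of $T_1,\dots,T_{N-1}$. Use the same new time for all paths. Small moves preserve the range and the turnover, and change the gains by less than $\eta$. They also preserve \eqref{e.na}. Indeed, for two distinct paths \eqref{e.na} says that the positions agree on $[0,\sigma]$, where $\sigma=\inf\{s:\omega_s\ne\omega'_s\}$, and small moves do not change which trades affect this interval.

By the claim, the existence of a rule on $\{\omega^1,\dots,\omega^l\}$ equal to $u$ on $[0,t]$ is a Borel condition on $(t,u,\omega^1,\dots,\omega^l)$. Non-viability means that it fails for some $l$ and some $\omega^1,\dots,\omega^l\in\D_t(\omega)$. This is an analytic condition.

\emph{Step 3: construction.} Order the set $A$, fix $\omega$, and put $\sigma_0=0$ and $u^0=0$. Suppose that $\sigma_k<T$ and that $(\omega,u^k)$ is viable on $[0,\sigma_k]$. Continue $u^k$ after $\sigma_k$ by the first value allowed by (a). Let $\sigma_{k+1}>\sigma_k$ be the infimum of the later times at which this continuation is not viable, or $T$ if there are none. If it is not viable at $\sigma_{k+1}$ itself, replace its value there by the first one allowed by (b). This defines $u^{k+1}$.

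If $\sigma_{k+1}<T$, then $u^{k+2}$ is discontinuous at $\sigma_{k+1}$, by the definition of that time. A function that is viable at $t$ agrees on $[0,t]$ with an element of $\cU$. Hence $T$ is reached after a number of rounds that is bounded independently of $\omega$. Let $\gamma(\omega)$ be the final function. It is viable at $T$, so it lies in $\cU$ and its net gain is at least $Y(\omega)$.

If $\omega=\omega'$ on $[0,t)$, viability at times $s\le t$ is the same for both paths. By induction the two constructions agree on $[0,t]$. So $\gamma$ is a rule on $\D$.

\emph{Step 4: predictability.} By Step 2, the infimum of the non-viable times after $s$ has analytic strict sublevel sets, as a function of $(s,\omega,u)$. Analytic sets are universally measurable, and universal measurability is preserved by composition \cite[Chapter 7]{BS}. Hence the code of $\gamma(\omega)$ is universally measurable.

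Let $\omega^{t-}$ be the path stopped just before $t$. By \eqref{e.na}, $\gamma$ and its left limit $\gamma_-$ are unchanged by composition with the predictable map $(t,\omega)\mapsto(t,\omega^{t-})$. So both are measurable for the universal completion of the predictable $\sigma$-algebra.

Now fix a probability measure on $\D$. The process $\gamma_-$ is adapted and left continuous, hence predictable. Let $\nu(\Gamma)$ be the expected number of times $t$ with $\gamma_t\ne\gamma_{t-}$ and $(t,\omega)\in\Gamma$. This is a finite measure. For $a\ne0$, the set $\{\gamma-\gamma_-=a\}$ lies between two predictable sets of equal $\nu$-measure, and is therefore indistinguishable from the smaller one. Thus $\gamma$ is predictable.
\end{proof}

\subsection{Proof of \eqref{e.local} completed}

Take $n$ from Lemma \ref{l.finite}. We first modify its hedges so that the positions lie in a finite set that does not depend on $F$.

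Fix $\eta>0$ and partition the ball of radius $K+1$ into finitely many cells of diameter at most $\eta$, say $q$ of them. Put $\theta_1=\eta/q$, and choose $\theta>0$ with $\sqrt d\,\theta(1+R/\theta_1)\le\eta$. Along each path, place each order $a_k$ in a queue attached to the cell of $s_k$. As soon as the sum of a queue has norm at least $\theta_1$, execute this sum, rounded towards zero coordinatewise to $\theta\mathbb Z^d$, and clear the queue.

The executed trades $a'_k$ are adapted, at most $R/\theta_1$ of them are nonzero, and $\sum|a'_k|\le\sum|a_k|$. Prices within one queue differ by at most $\eta$. The sums left in the queues have total length at most $q\theta_1=\eta$, and the rounding errors also have total length at most $\eta$. Hence
\[
\Big|\sum_k(a_k-a'_k)\cdot(\Sb_T-s_k)\Big|\le R\eta+2\eta\big(|\Sb_T|+K+1\big).
\]
Round $h_1,\dots,h_{N-1}$ in the same way. This changes the $i$-th term in \eqref{e.finite} by at most $\eta(|\Sb_T|+|\Sb_{T_i}|)$. For small $\eta$, the total loss is at most
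\[
e(\Sb):=\eps\Big(1+\sum_{i=1}^N\one\cdot\Sb_{T_i}\Big).
\]

Make the trades with index $2j$ at $t_j$, and those with index $2j+1$ at $t_{j+1}-$. The rounded $h_i$ are traded at $T_i$ and do not enter the turnover. The result is a rule on $F$, with $A=\theta\mathbb Z^d\cap\{|x|\le R+Nn\}$, for the claim
\[
Y_{g,h_0}:=G_K-c-g(\Sb)+\cL(g)-h_0\cdot(\Sb_T-\one)-e(\Sb).
\]
For each finite $F$, the pairs $(g,h_0)\in\cG_n\times\{|h|\le n\}$ for which $F$ has a rule for $Y_{g,h_0}$ form a nonempty compact set. These sets decrease as $F$ grows, so one pair works for all $F$. Lemma \ref{l.lift} now yields a finite portfolio that satisfies \eqref{e.super} for $G_K$ and costs $c+\eps(1+Nd)$. As $\eps$ is arbitrary, \eqref{e.local} follows. \qed

\section{Regularity of optimal hedges}\label{s.reg}

In this section the hypotheses of Theorem \ref{t.reg} are in force. Call a random variable $\Theta\ge0$ \emph{light} if $\E(\Theta-x)^+\le e^{-x}$ for all $x\ge0$. This property is preserved by convex combinations and, by Fatou's lemma, by lower limits. We start with a form of Garsia's lemma \cite{Ga}.

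\begin{lem}\label{l.garsia}
For any finite filtration $(\cH_j)$ and any random index $I$, the sum $\Theta=\sum_j\Pb(I=j|\cH_j)$ is light.
\end{lem}

\begin{proof}
Let $\tau$ be the first index at which the partial sum exceeds $x$, or $\infty$ if there is none. Then
\[
f(x):=\E(\Theta-x)^+\le\E\sum_j\chi_{\{\tau\le j\}}\Pb(I=j|\cH_j)=\Pb(\tau\le I)\le\Pb(\Theta>x).
\]
So $f\le-f'$ almost everywhere, and $f(0)=1$.
\end{proof}

Fix $\Q\in\M_\mu$ and write $\E=\E_\Q$. Let $\cK$ be the set of finite sums
\[
\sum_jb_j\cdot(\Sb_T-\Sb_{t_j}),
\]
where the $t_j$ are deterministic, $b_j$ is bounded and $\cF_{t_j}$-measurable, and $\sum|b_j|$ is light. This set is convex. Fix $1<r<p$. By the inequalities of H\"older and Doob, $\cK$ and $G$ are bounded in $L^r(\Q)$, uniformly in $\Q\in\M_\mu$.

Let $\cI$ be the space of sums $\sum_{i=0}^{N-1}h_i\cdot(\Sb_{T_{i+1}}-\Sb_{T_i})$, where $h_i$ is bounded and $\cF_{T_i}$-measurable and $h_0$ is constant. If such sums converge in $L^1$, then so does each term, by conditioning. Stricker's lemma \cite[Chapter 6]{DeS} states that the gains of one-period strategies are closed under convergence in probability. So every element of the $L^1$ closure of $\cI$ is a sum of the same form, with finite $h_i$ and integrable terms. The corresponding gains process is a martingale.

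Call a bounded random variable $\xi$ \emph{neutral} if it is orthogonal to $\cI$ and to the constants. Put
\[
\Sigma(\xi):=\sup_{\kappa\in\cK}\E[\xi\kappa].
\]

\begin{lem}\label{l.tilt}
Let $\xi$ be neutral with $|\xi|\le1$, let $0<\eps<1$, and set $\Pb=(1+\eps\xi)\Q$. Let $v_\Pb$ be the supremum of $\E_{\Q'}[G]$ over the martingale measures $\Q'$ that have the same marginals as $\Pb$ at $T_1,\dots,T_N$. Then
\[
v_\Pb\ \ge\ \E_\Pb[G]-L\eps\,\frac{1+\eps}{1-\eps}\,\Sigma(\xi).
\]
\end{lem}

\begin{proof}
Take c\`adl\`ag versions of $X_t=\E[\xi(\Sb_T-\Sb_t)|\cF_t]$ and $Z_t=1+\eps\E[\xi|\cF_t]$. By Bayes' formula,
\begin{equation}\label{e.bayes}
M_t:=\E_\Pb[\Sb_T|\cF_t]=\Sb_t+\eps X_t/Z_t .
\end{equation}
Neutrality gives $M_{T_i}=\Sb_{T_i}$ for $i\ge1$, and $\E_\Pb[\Sb_T]=\one$. Since $\Sb_T$ is $\cF_{T-}$-measurable, $M$ is continuous at $T$. Replace $M$ by $\one$ on $[0,\eta)$, where $0<\eta<T_1$. The law of the resulting process under $\Pb$ is one of the measures $\Q'$. Letting $\eta\downarrow0$, we get
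\[
\E_\Pb[G]-v_\Pb\le L\,\E_\Pb\|M-\Sb\|\le L\eps\,\frac{1+\eps}{1-\eps}\,\E\|X\| .
\]

It remains to show that $\E\|X\|\le\Sigma(\xi)$. Given times $t_1<\dots<t_l$, let $I$ be the first index that maximizes $|X_{t_j}|$. Let $b_j$ have length $\Q(I=j|\cF_{t_j})$ and the direction of $X_{t_j}$, with any fixed direction if $X_{t_j}=0$. By Lemma \ref{l.garsia},
\[
\E\max_j|X_{t_j}|=\E\sum_jb_j\cdot X_{t_j}=\E\Big[\xi\sum_jb_j\cdot(\Sb_T-\Sb_{t_j})\Big]\le\Sigma(\xi).
\]
Now let the times increase to a dense set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.reg}]
\emph{Step 1: proof of (i).} Let $\Xi$ be the convex set of Borel functions $\xi$ on $\R^d_+$ with $|\xi|\le1$, $\int\xi\,d\mu_1=0$ and $\int x\,\xi(x)\,d\mu_1=0$. For $\xi\in\Xi$, let $\phi(\xi)$ be the transport value for the marginal $(1+\xi)\mu_1$, minus $v(G)$. Mixtures of martingale measures are martingale measures, so $\phi$ is concave. Since $\phi(0)=0$, we have $\phi(\xi)\le-\phi(-\eps\xi)/\eps$.

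Choose $\Q\in\M_\mu$ with $\E[G]\ge v(G)-\eps^2$, and apply Lemma \ref{l.tilt} to the neutral variable $-\xi(\Sb_T)$. This gives
\[
\phi(\xi)\le\eps+\E[\xi(\Sb_T)G]+L\,\frac{1+\eps}{1-\eps}\,\Sigma(-\xi(\Sb_T)).
\]
Let $r'$ be the exponent conjugate to $r$. Using the uniform $L^r$ bounds and letting $\eps\downarrow0$, we obtain $\phi(\xi)\le C'\|\xi\|_{L^{r'}(\mu_1)}$ on $\Xi$, for some constant $C'$.

By the Hahn--Banach theorem, a continuous linear functional lies between the concave function $\phi$ and this norm. So there is $g\in L^r(\mu_1)$ with $\phi(\xi)\le\int\xi g\,d\mu_1$ on $\Xi$. Add a constant to $g$ so that $\cL(g)=v(G)$. Then $g$ is optimal.

\emph{Step 2: separation.} Let $g$ and $\Q$ be as in (ii), and set $Y=G-g(\Sb)$. Then $\E[Y]=0$. With $\xi$ and $\Pb$ as in Lemma \ref{l.tilt}, the optimality of $g$ gives $v_\Pb\le\E_\Pb[g(\Sb)]$. Hence
\[
\eps\,\E[\xi Y]=\E_\Pb[Y]\le\E_\Pb[G]-v_\Pb .
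\]
Dividing by $\eps$ and letting $\eps\downarrow0$, we find $\E[\xi Y]\le L\Sigma(\xi)$ for all neutral $\xi$.

A bounded variable that strictly separates $Y$ from the convex set $L\cK+\cI+\R$ would be neutral and would violate this inequality. So $Y$ lies in the $L^1$ closure of that set. Since $Y$ and the elements of $\cK$ and $\cI$ have mean zero, the constants can be dropped. Thus
\begin{equation}\label{e.approx}
\int_0^T\gamma^n\,d\Sb+\ell_n\to Y\qquad\text{in }L^1,
\end{equation}
where $\ell_n\in\cI$, and $\gamma^n$ is an elementary predictable process with $\gamma^n_0=0$ and $\Var(\gamma^n)/L$ light.

\emph{Step 3: proof of (ii).} We pass twice to forward convex combinations, which preserves all of the above. First, by Koml\'os' theorem applied to the variations, we may assume $\sup_n\Var(\gamma^n)<\infty$ almost surely. Second, we use a compactness result of Campi and Schachermayer \cite{CS}. It states that predictable processes starting at zero, with variations bounded in $L^1$, have forward convex combinations that almost surely converge at all times to a predictable process of finite variation. Call the limit $\gamma'$.

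Then $\Var(\gamma')/L$ is light. For each $t$, $\int_0^t\gamma^n\,d\Sb$ converges to $\int_0^t\gamma'\,d\Sb$ almost surely. It converges in $L^1$ too, being bounded in $L^r$ by \eqref{e.bound}. So $\int\gamma'\,d\Sb$ is a martingale, and by \eqref{e.approx} the variable $Y-\int_0^T\gamma'\,d\Sb$ lies in the closure of $\cI$. Add the corresponding positions $h_i$ to $\gamma'$. This does not change the turnover, and gives \eqref{e.rep} and \eqref{e.tail}.

If $H$ is as in the statement, then $\int_0^TH\,d\Sb\ge Y$ and $\E\int_0^TH\,d\Sb\le0=\E[Y]$. So $\int H\,d\Sb$ is the martingale with terminal value $Y$, as is $\int\gamma\,d\Sb$.

\emph{Step 4: proof of (iii).} Enlarge $\cI$ to $\cI_+$ by allowing $h_0$ to be bounded and $\cF_0$-measurable. Let $|\xi|\le1$ be orthogonal to $\cI_+$ and to the constants. Then $X_0=0$, so the process $M$ of \eqref{e.bayes} starts at $\one$ and needs no modification. As in Step 2,
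\[
\eps\,\E[\xi Y]\le\E_\Pb[G(\Sb)-G(M)].
\]
As $\eps\downarrow0$, $(M-\Sb)/\eps\to X$ uniformly on almost every path, and $\|X\|$ is integrable. By dominated convergence,
\[
\E[\xi Y]\le-\E\int X_t\cdot DG(dt)=-\E\int X_t\cdot dB_t=-\E\Big[\xi\int(\Sb_T-\Sb_t)\cdot dB_t\Big].
\]
The equalities hold because $X$ is the optional projection of $\xi(\Sb_T-\Sb_t)$. All terms are integrable, since $\Var(B)$ has moments of every order.

The last integral equals $\int_0^TB_-\,d\Sb$, which has mean zero. Replacing $\xi$ by $-\xi$ gives equality. Hence $Y+\int_0^TB_-\,d\Sb$ lies in the $L^1$ closure of $\cI_+$. The description of that closure by Stricker's lemma completes the proof.
\end{proof}

\section{Lower bounds}\label{s.sharp}

\begin{proof}[Proof of Theorem \ref{t.sharp}]
A concave $m$ is subadditive, so Assumption \ref{a.G} holds. Under any $\Q\in\M_\mu$ the price stays in $[0,b]$, so $v(G)=0$.

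We test \eqref{e.super} on a random continuous path. On $[0,T/4]$ it is a martingale with terminal law $\mu_1$. If it ends below $b$, it stays there. Otherwise it rises linearly to $b+\delta$ at time $T/2$, follows $b+\lambda+Z$ until $3T/4$, and falls linearly to $b$ at time $T$. Here $Z$ is a Brownian motion started at $\delta-\lambda$ and absorbed at $0$, run on a clock that makes absorption occur before $3T/4$. Extend $Z$ by $\delta-\lambda$ before $T/2$ and by $0$ after $3T/4$.

Since $\Pb(\lambda+\sup Z>x)=(\delta-\lambda)/(x-\lambda)$ for $x\ge\delta$,
\[
\E[G]=\mu_1(\{b\})\big(m(\delta)+(\delta-\lambda)R\big).
\]
The strategy is bounded, so its gain up to $T/4$ has mean zero. As $\Sb_T=\Sb_{T/4}$, the later gain is $\int_{T/4}^T(\Sb_T-\Sb_t)\,d\gamma_t$. It vanishes unless $\Sb_T=b$, and in that case $|\Sb_T-\Sb_t|-\lambda\le Z_t$. So, net of fees, it is at most $\chi_{\{\Sb_T=b\}}\int_{T/4}^TZ_t\,|d\gamma_t|$.

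The process $Z$ is a nonnegative supermartingale. Optional stopping at the times when the variation passes each level in $[0,R]$ bounds the expectation of this quantity by $\mu_1(\{b\})(\delta-\lambda)R$. Since $\Sb_T$ has law $\mu_1$, \eqref{e.super} gives $\cL(g)\ge\mu_1(\{b\})\,m(\delta)$.

For the last assertion, suppose that $(g,\gamma)$ super-replicates $G$ with $g(1)=0$. Let $u$ be the position along the path $t\mapsto1+t$. On the path $t\mapsto1+t\chi_{\{t<x\}}$, with $x$ small, the option pays $x$. The gain is
\[
\int_0^xu_t\,dt-xu_x\le x\Var(u;(0,x])=o(x),
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.gap}]
We may take $T=3$ and $\eps<1/8$. Put $a_n=\eps2^{-n}$ and $l_n=\lceil8/a_n^3\rceil$. Mark $2l_n$ times in each block $(1-2^{1-n},1-2^{-n})$, $n\ge1$. An \emph{oscillation} in the $n$-th block consists of jumps of size $a_n$ with alternating signs, at an initial segment of the marked times. It is \emph{complete} if it uses all of them.

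\emph{Step 1: the option.} Let $C_n$ be the finite set of step paths that make an oscillation in each of the first $n$ blocks, the $n$-th one complete, and afterwards jump exactly twice: to $3/4$ or $5/4$ at time $1$, and to $1/2$ or $3/2$ at time $1+1/n$. Using the Skorokhod distance, set
\[
G(\omega)=\sup_n\Big(1-\frac4{a_n}\operatorname{dist}(\omega,C_n)\Big)^+ .
\]
If the $n$-th term is positive, $\omega$ has two jumps larger than $1/16$ that are at most $1/n+a_n$ apart. Along a convergent sequence of paths, the distance between such jumps is bounded below. So the supremum locally involves only finitely many terms, and $G$ is continuous.

\emph{Step 2: the transport value.} If the $n$-th term is positive, the path moves by at least $a_n/2$ on each of $2l_n$ disjoint intervals. So at least $2l_n$ of the successive stopping times at which it has moved by $a_n/4$ occur before $T$. Under $\Q\in\M_\mu$, the squared increments between these times have expected sum at most $1$. The probability of the event is thus at most $8/(l_na_n^2)\le a_n$. Hence $v(G)\le\eps$.

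\emph{Step 3: the hedging cost.} Let $(g,\gamma)$ super-replicate $G$. On $\{1/2,3/2\}$ we have $g(x)=\cL(g)+h(x-1)$ for a constant $h$, which we add to $\gamma$.

We build a path against $\gamma$. By \eqref{e.na}, $\gamma_t$ is known before the jump at $t$ is chosen. At the first marked time $t$ of a block, jump in a direction in which $\gamma_t$ does not gain. At each later marked time $t'$, continue the oscillation if $\Var(\gamma;[t,t'])\le1$, and otherwise abandon the block. By summation by parts, the gain in the $n$-th block is at most $a_n$.

If every block were abandoned, we would obtain a path in $\D$ along which $\gamma$ has infinite variation. So some block $n$ is completed, with total gain at most $\eps$ up to that point. Continue the path with the two final jumps, chosen as martingale steps. They add no expected gain, and all four outcomes lie in $C_n$, where $G=1$. Hence $\cL(g)+\eps\ge1$.
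\end{proof}

\section{Extensions}

\subsection{Unbounded options}

A uniformly continuous function on the convex set $\D$ has at most linear growth. We hedge its tail with a pathwise Doob inequality, in the spirit of \cite{ABPST}. The moment of order $p>1$ used in \cite{DS15} can then be weakened.

\begin{cor}
Let $G$ be Borel and uniformly continuous in the uniform norm. If $\int|x|\log^+|x|\,d\mu_N<\infty$, then $V(G)=v(G)$.

If $G$ is Lipschitz and $\mu_N$ has a moment of order $p>1$, there is a constant $C'$ with the following property. For each $0<\eps<1$, $G$ can be super-replicated at a cost of at most $v(G)+\eps$, with $\vartheta(\gamma)\le C'\log(2\|\Sb\|/\eps)$ on every path.
\end{cor}

\begin{proof}
Since $\|\Sb\|\ge1$, we have $|G|\le c_0\|\Sb\|$ for some $c_0$. Let $G^K$ be the truncation of $G$ at $\pm c_0K$, where $K\ge1$. Put $K_j=2^jK$ and $\tau_j=\inf\{t:|\Sb_t|>K_j\}$. Then $|G-G^K|\le c_0\sum_{j\ge0}K_j\chi_{\{\tau_j<T\}}$. With $e_j=\Sb_{\tau_j}/|\Sb_{\tau_j}|$, we have for all $t$
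\[
K_j\chi_{\{\tau_j<t\}}\le(2|\Sb_t|-K_j)^+-2\chi_{\{\tau_j<t\}}\,e_j\cdot(\Sb_t-\Sb_{\tau_j}).
\]
Summing over $j$ gives a hedge of $|G-G^K|$ with static part $c_0f_K(\Sb_T)$, where $f_K(x)=\sum_j(2|x|-K_j)^+$. Its turnover is at most $2c_0(1+\log_2\|\Sb\|)$. It is admissible, because by convexity its gain is at least $-c_0\E_\Q[f_K(\Sb_T)|\cF_t]$ under each $\Q\in\M_\mu$.

Theorem \ref{t.main} applied to $G^K$ now gives $V(G)\le v(G)+2c_0\int f_K\,d\mu_N$. The integral tends to zero as $K\to\infty$, and it is $O(K^{1-p})$ under the stronger moment assumption. For the last statement, take $K$ of order $\eps^{-1/(p-1)}$ and apply Corollary \ref{c.lip} to $G^K$.
\end{proof}

\subsection{Continuous paths}

The bounds hold with the same constants in the setting of \cite{DS14,HO}. In particular, they apply to options that arise from optimal Skorokhod embedding \cite{BCH} and are Lipschitz in the uniform norm.

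\begin{thm}
Theorem \ref{t.main}, the inequality in Theorem \ref{t.sharp}, and parts \emph{(i)} and \emph{(ii)} of Theorem \ref{t.reg} remain true when $\D$ is replaced by its subset of continuous paths. The strategies in Theorem \ref{t.main} can then be taken left continuous.
\end{thm}

\begin{proof}
The inequality in Theorem \ref{t.sharp} was proved with continuous paths. On such paths, replacing $\gamma$ by $\gamma_-$ keeps the gain and does not increase the turnover. In the other proofs, discontinuous martingales were used only in Lemmas \ref{l.finite} and \ref{l.tilt}. We replace them by continuous ones.

\emph{Step 1: interpolation.} Take a partition $(t_k)_{k\le J}$ that contains the maturities, and now set $s_k=\Sb_{t_k}$. Let $O$ be the largest oscillation of the path on an interval of the partition. Let $\zeta_k$ consist of the path on $[t_{k-1},t_k]$ and of any auxiliary variable revealed at step $k$. Put $\cH_k=\sigma(\zeta_1,\dots,\zeta_k)$.

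Realize the law of $(\zeta_k)$ under $\Pb$ on a Wiener space with filtration $(\cW_t)$, by sampling $\zeta_k$ from its conditional law with the Brownian increment over $[t_{k-1},t_k]$. Then $\cH_k\subset\cW_{t_k}$, and $\cW_{t_k}$ and $\cH_J$ are conditionally independent given $\cH_k$.

For an $(\cH_k)$-martingale $\tilde M$, the process $\hat M_t=\E_\Pb[\tilde M_J|\cW_t]$ is therefore a continuous martingale with $\hat M_{t_k}=\tilde M_k$. Comparing both $\hat M_t$ and $\Sb_t$ with $s_{k-1}$, we get
\begin{equation}\label{e.interp}
|\hat M_t-\Sb_t|\le\E_\Pb\big[|\tilde M_k-s_k|+O\,\big|\,\cW_t\big]+O,\qquad t_{k-1}<t\le t_k .
\end{equation}

\emph{Step 2: Lemma \ref{l.finite}.} Step 1 of its proof is unchanged, and $\tilde M$ is again given by Lemma \ref{l.marg}. Let $\Lambda$ be the terminal value of the martingale part of the Snell envelope of $(D_k-\lambda)^+$. Then $\Lambda\ge0$, $\E_\Pb[\Lambda]=\rho$ and $D_k\le\lambda+\E_\Pb[\Lambda|\cH_k]$.

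Since $O\le1/n$, we have $|M_k-s_k|=D_k$ whenever $|s_{k-1}|\le K$. So on $\{\|\Sb\|\le K\}$, \eqref{e.interp} gives
\[
\|\hat M-\Sb\|\le\lambda+\sup_t\E_\Pb[\Lambda|\cW_t]+\frac2n+\sup_t\E_\Pb\big[|\tilde M_J-M_J|\,\big|\,\cW_t\big].
\]
By Doob's inequality, the last term tends to zero in probability, and the sum of the first two terms satisfies \eqref{e.weak}. The proof is completed as before, with this sum in place of $D^*$.

\emph{Step 3: Lemma \ref{l.tilt}.} Define $X_k$, $Z_k$ and $M_k$ as in \eqref{e.bayes}, but conditioning on $\cH_k$, and take $\tilde M=M$. By neutrality, $\hat M$ starts at $\one$ and has the marginals of $\Pb$ at the maturities. As the mesh tends to zero, the suprema of the terms with $O$ in \eqref{e.interp} vanish in $L^1$, by Doob's $L^p$ inequality.

It remains to bound $\E_\Pb\sup_t\hat D_t$, where $\hat D_t=\E_\Pb[\,|M_k-s_k|\,|\cW_t]$ on $(t_{k-1},t_k]$. Fix finitely many times, let $I$ be the first of them at which $\hat D$ is largest, and set
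\[
w_k=\E_\Pb\Big[\sum_{t\in(t_{k-1},t_k]}\Pb(I=t|\cW_t)\,\Big|\,\cH_k\Big].
\]
By conditional independence, $\cH_k$ may be replaced here by $\cH_J$. So $\sum w_k$ is light under $\Pb$, by Lemma \ref{l.garsia} and Jensen's inequality. Since $(1-\eps)\Q\le\Pb$, the variable $(1-\eps)\sum w_k$ is light under $\Q$. Taking trades of length $(1-\eps)w_k$ in the direction of $X_k$, we conclude that
\[
\E_\Pb[\hat D_I]=\E_\Pb\sum_kw_k|M_k-s_k|=\eps\,\E_\Q\sum_kw_k|X_k|\le\frac{\eps}{1-\eps}\,\Sigma(\xi).
\]
Letting the times increase to a dense set proves Lemma \ref{l.tilt} for continuous paths.
\end{proof}

\end{document}
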